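# The Pseudoflow Algorithm without Labels: Superpolynomial Lower Bounds for Random and Cyclic Mergers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pseudoflow algorithm, like the Lerchs–Grossmann algorithm from which it descends, may merge along any residual arc from a strong node to a weak node. It is strongly polynomial when labels guide this choice. We ask whether it would be enough to give every arc a fair chance, and show that it would not.

We construct acyclic maximum closure instances with $n$ nodes, out-degree at most 2, and integer weights of $O(n)$ bits. From the standard initial tree, a uniformly random choice of merger arcs takes at least $2^{n^{1/100}}$ mergers with probability $1-o(1)$. The same holds for every randomized rule, however well informed, whose probabilities on the available arcs differ by a factor of at most $n^{1/100}$. It also holds for repeated sweeps through the nodes or the arcs, in all but a vanishing fraction of the possible orders.

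## 1 Introduction

This paper asks whether the pseudoflow algorithm needs its labels. Hochbaum [Hoc98] bounds the generic algorithm by $O(nM^+)$ iterations, where $M^+$ is the total capacity out of the source, and the lowest label variant by $mn$ iterations. On closure graphs the generic algorithm is the open-pit mining algorithm of Lerchs and Grossmann [LG65], whose relation to flows is developed in [Hoc01]. The known polynomial variants use labels or scaling [Hoc98, Hoc01, Hoc08]. We know of no earlier superpolynomial lower bound for either algorithm under any selection rule.

Without labels, the obvious implementations pick a merger arc at random or sweep through the graph until nothing changes. Neither neglects an available arc for long, and each merger moves the entire excess of a branch. One might therefore hope that they are polynomial. We give one family of closure instances that forces $2^{n^{\Omega(1)}}$ mergers for:

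1. The uniformly random rule.
2. Every randomized rule whose bias among the merger arcs is at most $n^{1/100}$, even if it knows the instance and the history.
3. Almost every cyclic order of the nodes, and almost every cyclic order of the arcs.

The closest earlier work concerns the simplex method. Exponential examples for network simplex on minimum cost flows are given in [Z73, DS15]. Friedmann, Hansen and Zwick prove superpolynomial bounds for Random-Edge on Markov decision processes [FHZ11] and for Random-Bland on shortest paths [FHZ14]. Avis and Friedmann [AF17] treat Cunningham's cyclic rule on Markov decision processes, for a specially chosen order. These examples do not transfer to our setting. A closure problem has no arc costs, and a merger is not a pivot: it pushes past the bottleneck and may remove many arcs.

From [FHZ11, FHZ14] we take the plan of simulating a binary counter, with long paths as timers and duplicated arcs to control probabilities. Evaluating a monotone circuit by flows of geometrically decreasing size is due to Goldschlager, Shaw and Staples [GSS82].

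The difficulty is that a high bit of the counter must wait for exponentially many steps, while a fair rule keeps advancing along the path that will set it. We let the low bits undo this progress. Each repair does a little damage at the boundary of the repaired zone, and that damage is repaired by the next bit, whose zone is wider.

### 1.1 Notation

The numbers of nodes and arcs are $n$ and $m$. The *sign* of a node, $\mathrm{sgn}(v)$, is $+$ if it is strong and $-$ if it is weak. Signs are read as $\pm1$ in sums, and as true and false in Boolean formulas.

## 2 The Maximum Closure Problem and the Selection Rules

**Problem Name:** *Maximum Closure*
**Instance:** *A directed graph with node weights $w_v$.*
**Optimization Problem:** *Find a set of nodes of maximum total weight that no arc leaves.*

This is the maximum $s$-excess problem with infinite arc capacities, so lower bounds for it apply to the pseudoflow algorithm for maximum flow.

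For a pseudoflow $f\ge0$, the excess of $v$ is $w_v$ plus its inflow minus its outflow. A negative excess is a deficit. A normalized tree is represented by a forest of rooted *branches*, such that $f$ vanishes off the forest and only roots have nonzero excess. The excess of a root is thus the weight of its branch. The branch is *strong* if this weight is positive and *weak* otherwise. Initially $f=0$ and each node is a branch.

A *merger arc* leads from a strong node to a weak node. In an iteration a merger arc $(a,b)$ *enters* the forest. The excess of the strong root is then pushed along the path $\Pi$ through $(a,b)$ to the weak root. An arc traversed backwards passes at most its flow. If more arrives, the arc is emptied and removed, and the surplus stays at its head, which becomes a strong root. Equality never occurs in our executions, so the two conventions for it in [Hoc98] agree.

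**Property 1.** *Flow changes only along $\Pi$, in the direction of $\Pi$. No deficit increases, and the total positive excess does not increase.*

**Property 2.** *The nodes that change sign, if any, form a connected part of one of the two old branches, containing $a$ or $b$. The absolute value of their total weight is the decrease in the deficit of the weak root.*

To see Property 2, suppose first that the weak branch loses no arc and its root stays weak. Then the nodes that change are those of the strong branch still attached to $a$. Otherwise they are all of the weak branch, or its part before the last removed arc. The second statement follows because the total positive excess is the weight of the strong nodes.

A randomized rule is *$K$-balanced* if, given the past, the probabilities of any two merger arcs always differ by a factor of at most $K$. An *arc sweep* visits the arcs repeatedly in a fixed order, and the visited arc enters if it is a merger arc. A *node sweep* visits the nodes in the same way and uses a merger arc leaving the visited node, if there is one.

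**Theorem 1.** *For infinitely many $n$ there is a simple acyclic closure graph with $n$ nodes, out-degree at most 2, and integer weights of $O(n)$ bits, on which the pseudoflow algorithm, started from singleton branches, makes at least $2^{n^{1/100}}$ iterations*

*(a) with probability $1-o(1)$, under every $n^{1/100}$-balanced rule;*

*(b) for a $1-o(1)$ fraction of all arc sweeps, and of all node sweeps.*

## 3 Preliminaries and Definitions

Fix a large integer $\nu$, the number of bits of the counter, and put
$$h=200\nu^2,\quad q=\nu(\nu+4),\quad L=10^6\nu^4,$$
$$T=6(\nu+2)L,\quad B=4hT,\quad M=3(\nu+1)B.$$
With $\Gamma(t)=q+h(q+2t+2)$, these satisfy
$$\Gamma(3)<L-2,\qquad \Gamma(T)<B,\qquad 2M/L\le L.$$

### 3.1 Circuits

A *circuit* consists of *cells*, with distinct ranks $1,2,\ldots$, and *wires*. A wire leads from a cell $u$ to a cell $v$ of lower rank, and $u$ is then an *input* of $v$.

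Cell $v$ has $k_v$ input wires and an integer bias $b_v$, with $b_v+k_v$ odd and $|b_v|<k_v$. The exceptions are two constant cells $\oplus$ and $\ominus$, with no inputs and biases $+1$ and $-1$. The *prescribed sign* of $v$ is the sign of $b_v+\sum_u\mathrm{sgn}(u)$, summed over its inputs. Suitable biases give AND, OR and "at least $r$ inputs are $+$".

Some wires are declared *slow*. A slow wire always enters a two-input AND cell whose other wire is not slow.

Some cells are arranged in disjoint *fuses*. A fuse has cells at positions $-M,\ldots,M$, and its *arc $p$* leads from position $p$ to $p+1$. Positions increase from left to right. Each fuse cell has bias 0 and one input, whose sign is the cell's *field*. There are three kinds of fuse cells:

- The two end cells are *posts*. No other fuse cell is an input of any cell.
- The other cells at multiples of $L$ are *anchors*.
- The remaining cells are *ordinary*.

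Ordinary cells have the lowest ranks in the circuit. Anchors come next, with ranks increasing from left to right in each fuse.

Let $N$ be the number of cells plus the number of wires, and put
$$\sigma_v=(20N)^{\mathrm{rank}(v)},\qquad \Lambda=16\nu^2,\qquad R=64\Lambda^2N^3T,\qquad \delta=1/R.$$

The circuit defines a closure graph $H$, which contains the cells and the fuse arcs. Each wire from $u$ to $v$ becomes a node $e$ of weight $2\sigma_v$, with arcs $(e,u)$ and $(e,v)$. This is the usual way of replacing a capacitated arc by uncapacitated ones. The weight of a cell is
$$w_v=(b_v-k_v)\sigma_v-\sum_{\text{wires from } v\text{ to }z}\sigma_z .$$
The fuse arcs, and the arcs $(e,u)$ of slow wires, are *slow*. Every other arc is *fast* and has $R$ parallel copies.

**Property 3.** *Every nonempty set of nodes of $H$ has nonzero weight. If it contains a cell $y$, its weight is at least $3\sigma_y/4$ in absolute value.*

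Indeed, take the highest cell $v$ such that the set contains $v$ or an input wire of $v$. The coefficient of $\sigma_v$ in the weight is odd if $v$ is in the set, and positive otherwise. The remaining terms total at most $5N\sigma_v/(20N)$. In particular, no iteration on $H$ meets the case of equality, and all forest arcs carry positive flow.

The graph $G$ of Theorem 1 removes the parallel arcs from $H$ and controls the start. Let $\Omega$ be three times the sum of the absolute weights in $H$. To attach a *stem* of length $k$ to a node $z$, add a path of $k$ new nodes of weight $\Omega$ leading into $z$, and subtract $k\Omega$ from the weight of $z$.

The *home* of a slow wire is its lower end, and the home of any other wire is its upper end. Replace each copy of each wire arc $(e,z)$ by:

- a new stem of length 1 at $e$;
- a new stem at $z$, of length $h$ if $z$ is the home of $e$, and $2h^2$ otherwise;
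- an arc from the first node of the former stem to the first node of the latter, which *represents* the copy.

Finally attach a stem of length $2h^3$ to $\oplus$, and declare its first arc slow. The graph $G$ is simple and acyclic, has out-degree at most 2, and has at most $N$ slow arcs. Contracting the stems gives $H$.

### 3.2 Schedules

A *schedule* assigns to each arc of $G$ a discrete set of times, its *scans*, some of which are *binding*. An execution *follows* the schedule if arcs enter only at their scans, and a merger arc always enters at a binding scan.

A scan of a slow arc is *isolated* if no other scan of a slow arc occurs in the preceding $N\delta$ time units. A schedule is *good* if the following hold up to time $2h^3+1+2^\nu T$.

- **(S1)** Every fast arc has a binding scan of one of its copies in every interval of length $\delta$.
- **(S2)** Every arc has more than $\nu$ binding scans in every unit interval.
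- **(S3)** Every interval of length $T$ contains at most $\nu$ scans of slow arcs that are not isolated.
- **(S4)** No $h$ consecutive arcs of a fuse or stem are scanned in their order, or in reverse order, within a unit interval.

Until Section 6 we consider an execution that follows a good schedule.

### 3.3 Initialization

**Lemma 2.** *By time $2h^3$, with the entry of a slow arc, the execution reaches a forest in which every stem arc is present, no fuse arc is present, every wire node hangs from its home, and every root is a cell. From then on it is an execution on $H$.*

*Proof.* Stem nodes start strong. A cell or wire node stays weak while one of its stems has a node outside its branch. So each stem is absorbed arc by arc, starting at its base. A stem of length $k$ is absorbed by time $k$, by (S2). If $h$ divides $k$, it is not absorbed by time $k/h$, by (S4).

Thus at time 1 each wire into a cell $v$ is a strong branch of excess $2\sigma_v$, and no representing arc has yet been a merger arc. By time $h+1$ each wire has sent its excess home, before any longer stem is absorbed.

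A cell $v\ne\oplus$ stays weak, since its weight in $H$ together with the wires at home there is at most $-3\sigma_v/4$. So no fuse arc enters. The stems of length $2h^2$ are absorbed by time $2h^2$, and the long stem at $\oplus$ is absorbed last.

Afterwards the nodes preceding any stem arc have weight at least $\Omega$ and no deficit. They hold excess at most $\Omega/3$, and send at most $\Omega/3$ along a representing arc. So stem arcs are never emptied and may be contracted. □

## 4 The Normalized Trees of a Circuit

### 4.1 Wires

In $H$ a wire node is the head of no arc, so it never regains any excess. For a wire $e$ from $u$ to $v$, let $g_e=f(e,v)-\sigma_v\in[-\sigma_v,\sigma_v]$. The wire is *linked* if both of its arcs are in the forest. Otherwise $g_e=\pm\sigma_v$.

A fuse arc in the forest is *tied*. A *group* is a maximal set of cells connected by tied arcs, and its *leader* is its cell of highest rank. A cell outside the fuses is a group by itself.

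If $X$ is a set of cells with highest cell $y$, then
$$\mathrm{excess}(X)=b_y\sigma_y+\sum_{e\text{ into }y}g_e+\mathrm{in}(X)-\mathrm{out}(X)+\theta,\qquad |\theta|\le\sigma_y/4. \tag{1}$$
Here in and out are the flows on fuse arcs, and $\theta$ collects the biases and input wires of cells below $y$.

**Lemma 3.** *(a) If a wire from $u$ to $v$ is linked, then $v$ is a leader and $u$ is nearer to the root than $v$.*

*(b) In a weak group, the path from any cell to the root meets the leader.*

*Proof.* (a) Delete the wire node $e$. Let $X$ be the set of cells separated from the root, and $y$ its highest cell. Then $\mathrm{excess}(X)=\mathrm{in}(X)=\mathrm{out}(X)=0$, and $e$ is the only linked wire with exactly one end in $X$. If $e$ did not enter $y$, then (1) would put an odd multiple of $\sigma_y$ within $\sigma_y/4$ of zero. So $v=y$.

(b) If the root is outside the group, use (a). A weak root $r$ has deficit at most $|w_r|\le3N\sigma_r$. By Property 3 it is therefore the highest cell of its branch. □

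The *reading* of a wire from $u$ is $\mathrm{sgn}(u)$ if the wire is linked, and the sign of $g_e$ otherwise. The wire is *pending* if one of its arcs is a merger arc.

**Lemma 4.** *A wire from $u$ to $v$ is pending exactly when its reading equals $\mathrm{sgn}(v)$ and differs from $\mathrm{sgn}(u)$. In an iteration in which $u$ keeps its sign, the reading changes only if an arc of the wire enters, and then it becomes $\mathrm{sgn}(u)$.*

*Proof.* An unlinked wire node is a leaf. It hangs from $v$ if it reads $+$, and from $u$ if it reads $-$. This gives the first statement, and shows that the node lies on $\Pi$ only if one of its arcs enters.

If an arc of the wire enters, or if the wire is linked and lies on $\Pi$, then $\Pi$ crosses it from $u$ to $v$ when $u$ is strong, and from $v$ to $u$ when $u$ is weak. For a linked wire this follows from Lemma 3(a). So the wire ends up linked or with $g_e=\mathrm{sgn}(u)\sigma_v$. □

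**Lemma 5.** *Let $X$ be an initial segment of a strong group or a final segment of a weak group, possibly the whole group. Let $y$ be its highest cell. Then $b_y$ plus the readings of the input wires of $y$ has the sign of the group.*

*Proof.* In the strong case $\mathrm{excess}(X)\ge0$ and $\mathrm{in}(X)=0$, and each $g_e$ is at most $\sigma_y$ times its reading. By (1) the odd integer in question is at least $-1/4$, so it is positive. The weak case is symmetric. □

A moment is *quiet* if no fast arc is a merger arc.

**Corollary 6.** *(a) A leader with no pending input wire has its prescribed sign. It keeps this sign, with no input wire pending, as long as it remains a leader and its inputs keep their signs.*

*(b) At a quiet moment, the first cell of a strong group in a fuse has field $+$, and the last cell of a weak group has field $-$.*

*Proof.* (a) Every input whose sign differs from the leader's is read correctly. Replacing readings by input signs can therefore only reinforce the sign in Lemma 5. While the inputs keep their signs, no reading changes, by Lemma 4.

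(b) By Lemma 5 for that single cell, its wire reads the sign of the group. If the field were different, the wire would be pending. □

**Lemma 7 (Locality).** *If an arc of a wire enters, let $y$ be the lower end of the wire. If a fuse arc enters, let $y$ be the lower of the leaders of the two groups it joins. Then no cell above $y$ changes sign.*

*Proof.* The deficit of the weak root decreases by at most $2\sigma_y$. This is clear if $\Pi$ crosses an input wire of $y$. Otherwise, by Lemma 3(a), the group of $y$ contains an end of $\Pi$, and by (1) the excess or deficit there is at most $5\sigma_y/4$. Now apply Properties 2 and 3. □

**Lemma 8 (Settling).** *An interval of length $N\delta$ in which no slow arc enters ends at a quiet moment.*

*Proof.* Divide the interval into $N$ rounds of length $\delta$, and treat the cells by decreasing rank. Suppose that no input wire of a cell above $v$ will enter again. By Lemma 7 these cells keep their signs. By Lemma 4 each input wire of $v$ then enters at most once more.

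So among the next $k_v+1$ rounds there is one in which none enters. During that round the sign and readings of $v$ are constant. By (S1), none of the fast arcs of these wires is a merger arc, and this remains true. Finally, $\sum_v(k_v+1)=N$. □

### 4.2 Fuses

By Lemma 8, the moment just before an isolated scan is quiet. By (S2) and (S3), every slow arc has an isolated binding scan in every unit interval. A tie is *regular* if it was made at an isolated scan, and is a *stray* otherwise. At most $\nu$ strays are made in time $T$.

A fuse *fires* when its posts come into the same group. It is *unfired* while they are in different groups.

**Lemma 9.** *Suppose that a fuse cell $y$ has field and reading $-$, and outranks all cells to its left in its group, except possibly the left post. If the group is weak, suppose also that $y$ is its leader. Then the next iteration removes no arc to the left of $y$ in this group.*

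*Proof.* If the group is weak, $\Pi$ traverses these arcs only forwards, by Lemma 3(b).

If it is strong, the wire of $y$ is unlinked and not pending, so $g_e=-\sigma_y$ also after the iteration. For such an arc $p$, let $X$ consist of the cells from $p+1$ to $y$. They acquire no deficit, so (1) gives $\mathrm{in}(X)\ge3\sigma_y/4$. □

A fuse is *lit* if the left post and the ordinary cells have field $+$, and the anchors and the right post have field $-$.

**Lemma 10 (Firing).** *Suppose an unfired fuse is lit at a quiet moment, and its fields do not change before it fires. Then it fires within time $2L$.*

*Proof.* Call the anchors and the right post *stops*. By Corollary 6(a), the group of the left post is strong until the firing. Initially the rightmost stop of any group reads $-$. Either it is a leader with field $-$, or it is strong with a wire that is not pending.

By Lemmas 4 and 9 this persists, and no tie to the left of a stop in its group is removed. A group that contains a stop but not the left post is weak, by Lemma 5.

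Consider the unbroken run of ties ending at a stop. If it has fewer than $L-1$ arcs, the next arc to the left has a weak head, and its tail is an ordinary cell that is last in its group. By Corollary 6(b) this is a merger arc at every quiet moment, so it enters within unit time. After time $L$, only the arcs leaving anchors or the left post can be untied.

The leftmost untied arc is then a merger arc, and enters within unit time. Thus a further $2M/L\le L$ time units suffice. □

An arc is a *descent* if its left cell has field $+$ and its right cell has field $-$. An arc that stays untied throughout a time interval is a *barrier* for that interval. Corollary 6(b) has the following consequence.

**Property 4.** *When a regular tie joins two groups, there is a descent between the first cell of the left group and the last cell of the right group. In particular, no regular tie is made in a descent-free stretch bounded by barriers or ends of the fuse.*

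**Lemma 11 (Barriers).** *Let $t$ be a positive integer and $P$ a stretch of more than $\Gamma(t)$ consecutive fuse arcs. Consider a time interval of length at most $t$. Suppose that $P$ has no descent just before any isolated scan in the interval, and that at most $q$ arcs of $P$ are tied at its start or receive a stray during it. Then $P$ contains a barrier.*

*Proof.* Suppose not, and set aside those $q$ arcs. Every other arc of $P$ is first tied regularly. By Property 4, at that time all arcs of $P$ on its left are tied, or all on its right. Hence these first entry times increase from each end of $P$ towards the arc that is tied last.

Cut $P$ at that arc, at the arcs set aside, and wherever the entry times pass into a new unit of time. This leaves at most $q+2t+2$ runs. Each is scanned in monotone order within a unit interval, so it has fewer than $h$ arcs by (S4). Therefore $|P|\le\Gamma(t)$, a contradiction. □

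## 5 The Description of the Counter

### 5.1 The Levels

Each level $j=1,\ldots,\nu$ has seven fuses $X^j_1,\ldots,X^j_7$. For odd $i$ the right post outranks the left post, and for even $i$ the reverse holds. The lower-ranked post is the *output* $x_i^j$. When the posts have fields $+$ and $-$, from left to right, firing makes an odd output fall from $+$ to $-$ and an even output rise from $-$ to $+$.

Level $j$ also has the following cells.

- A *pool* of $(2M+1)(\nu+1)$ cells, each computing $x_2^j\wedge x_3^j$. Their wires from $x_3^j$ are the slow wires of the circuit.
- For $-M\le p\le M$, a threshold cell $u_p^j$, prescribed to be $+$ exactly when fewer than $(p+M+1)(\nu+1)$ pool cells are weak.
- A cell $z^j=x_3^j\vee x_4^j$.

By Lemmas 4 and 5, at a quiet moment a pool cell is weak if $x_2^j=-$, and strong if $x_2^j=x_3^j=+$.

Each fuse has two *controls* $\alpha$ and $\beta$. In the table, omitted superscripts are $j$. We put $x_6^0=+$ and $x_7^0=\bigvee_j(x_4^j\wedge x_5^j)$.

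| Fuse | $\alpha$ | $\beta$ |
|---|---|---|
| $X_1$ | $x_7^{j-1}$ | $x_6^{j-1}$ |
| $X_2$ | $x_1$ | $x_6^{j-1}$ |
| $X_3$ | $x_1$ | $x_2$ |
| $X_4$ | $x_3$ | $x_2$ |
| $X_5$ | $x_3$ | $x_4$ |
| $X_6$ | $x_5\vee x_7^{j-1}$ | $x_4\wedge x_6^{j-1}$ |
| $X_7$ | $x_5\vee x_7^{j-1}$ | $x_6$ |

Fuses $X_2$, $X_3$ and $X_4$ start, drive and end a repair, while $X_6$ and $X_7$ transmit the carry.

The *zone* $Z_j$ consists of the positions $-3jB<p\le3jB$. Level $j$ *cleans* $X_6^j$, $X_7^j$ and all fuses of higher levels. It *resets* all fuses of lower levels. The input of the cell at position $p$ of a fuse is computed by AND and OR cells as follows.

```
begin
  φ ← + if p ≤ 0, and − otherwise.                 {the default field}
  for each level j that cleans the fuse, in increasing order, do
      if p ∈ Z_j then φ ← u_p^j ∨ (φ ∧ z^j).
  if the cell is an anchor then φ ← φ ∧ α.
  if the cell is ordinary then φ ← φ ∨ β.
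  for each level j that resets the fuse, in increasing order, do
      φ ← u_p^j ∨ (φ ∧ z^j).
end
```

The field of a post depends only on higher levels. So the cells can be ranked in the following decreasing order:

1. The constants.
2. For each $j$ from $\nu$ down to 1: the cells computing the fields of its posts, the posts, the pool, and the cells $u_p^j$ and $z^j$.
3. The controls, followed by the cells computing all other fields.
4. The anchors, followed by the ordinary cells.

A level with a weak pool and $z^j=+$ is *transparent*: its operations leave $\varphi$ unchanged. If the levels that reset a fuse are transparent, then controls $(-,+)$ light it, whatever the cleaning levels do.

### 5.2 A Tick of the Counter

The execution is divided into *ticks*, each belonging to a level. Between ticks the following holds.

**Property 5.** *The moment is quiet and all pool cells are weak. Each level is* off, *with all its fuses unfired, or* on, *with $X_1,\ldots,X_5$ completely tied and $X_6,X_7$ unfired. The exception is that $X_5$ of the level that ticked last is unfired; we call it* overdue. *In every other unfired fuse $X$, each tie is of one of three kinds.*

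1. *A stray made in the last tick that reset $X$, or before the first tick if there was none.*
2. *A tie made in the latest tick of a level $i$ that is on and cleans $X$. Its position is at most $(3i+1)B$ in absolute value. If it is regular, it lies within $B$ of $\pm3iB$.*
3. *A stray in $X_6^i$ or $X_7^i$, where level $i$ is on, made in the latest tick of level $i$ or in the tick after it.*

Together with those made in the next $T$ time units, such a fuse has at most $(1+\nu+2+1)\nu=q$ strays. Downward induction on the level, using Corollary 6(a), shows that all levels are transparent and all posts have their default fields.

The first quiet moment after Lemma 2 comes within unit time, and at most $\nu$ strays precede it. So all fuses are unfired. The same induction shows that Property 5 holds there, with all levels off.

**Lemma 12.** *Suppose Property 5 holds and $j$ is the lowest level that is off. Within time $T$, and after at least four iterations, it holds again with level $j$ on, the lower levels off, and the higher levels as before.*

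*Proof.* We show that the fuses fire according to the list
$$\text{overdue fuse (if any)},\ \ X_6^1,X_7^1,\ \ldots,\ X_6^{j-1},X_7^{j-1},\ \ X_1^j,X_2^j,X_3^j,X_4^j .$$
The tick ends at the first quiet moment after $X_4^j$ fires, so no regular tie is made between that firing and the end.

Call the unfired fuses outside the list, other than $X_5^j$, *dormant*. Level $j$ cleans all of them. Once $X_2^j$ has fired, call the fuses of lower levels *released*.

A firing of an unreleased fuse is *premature* if the fuse is not next in the list, or if it comes less than 3 time units after the firing of its predecessor. We follow the execution until the tick ends, a premature firing occurs, or time $T$ has passed.

*Step 1: the signals.* The posts of unreleased fuses keep their fields, and their signs change only by firing. This follows in each iteration by induction on decreasing rank. Corollary 6(a) applies to posts of unfired fuses and to cells outside the fuses whose inputs are unchanged. Lemma 9, applied to the right post, keeps a fired fuse completely tied. The only outputs that feed pools or cells $z^i$ are $x_2,x_3,x_4$. Among unreleased fuses these change only at level $j$, and so affect only released posts.

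In particular, all levels are transparent until $X_2^j$ fires, and those above $j$ are transparent throughout. The table gives the following at quiet moments before $X_4^j$ fires.

- Dormant fuses have controls $(+,-)$, and $X_5^j$ has $\beta=-$.
- The next fuse in the list is lit.
- A later fuse in the list has $\alpha=+$ until its predecessor fires, if that predecessor has an odd index. If the index is even, it has $\beta=-$ until then.

*Step 2: the pool.* At the start of the tick, each pool cell of level $j$ is weak and $x_3^j$ is strong. So its slow wire is unlinked and reads $+$. This cannot change before $X_3^j$ fires.

There is a quiet moment between the firings of $X_2^j$ and $X_3^j$. At that moment the pool is strong, with both readings $+$. After $X_3^j$ fires, each pool cell stays strong until its slow arc enters, and then stays weak, by Lemmas 4 and 5. By (S2), all pool cells fall in this way within unit time.

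At every quiet moment between the firings of $X_2^j$ and $X_4^j$, either all $u_p^j$ are $+$ or $z^j=-$. The field at position $p$ is then $u_p^j$, both throughout each released fuse and within $Z_j$ in each dormant fuse. These fields contain no descent.

Fix $-M\le p<M$. By (S3), one of the falls numbered from $(p+M+1)(\nu+1)+1$ to $(p+M+2)(\nu+1)$ occurs at an isolated scan. Just before it, $u^j$ is $-$ up to position $p$ and $+$ after it. Call this quiet moment the *turn* of arc $p$.

*Step 3: no firing is premature.* In a dormant fuse, descents at quiet moments occur only at arcs $0$ and $\pm3jB$. Consider the $B$ arcs on either side of each of these three arcs. By Property 5 they initially contain no regular tie, since level $j$ is off. Lemma 11 gives a barrier in each of the six stretches, so the fuse does not fire. By Property 4, its new regular ties lie between two barriers that flank one of the three arcs.

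Now take $X_5^j$, or a fuse in the list other than the first. Outside the zones, all fields on its left side are $+$ while $\alpha=+$, and all fields on its right side are $-$ while $\beta=-$. On the side supplied by Step 1, Lemma 11 gives a barrier at a position with $(3\nu+1)B<|p|\le(3\nu+2)B$. For $X_5^j$ the barrier lasts the entire tick. For a fuse in the list it lasts until the predecessor fires.

No regular tie is made beyond this barrier. So when the predecessor fires, the outermost $L-1$ ordinary cells on that side are joined only by strays. They have a common field at every quiet moment. Since $L-2>\Gamma(3)$, Lemma 11 prevents a firing for 3 more time units.

*Step 4: the duration.* At the start of the tick no wire is pending. The same is true at some quiet moment within 2 time units of each firing before the last. Indeed, a wire can be pending at a quiet moment only if a pool cell is strong while its input $x_3$ is weak. By Step 2 this is over for level $j$ one time unit after $X_3^j$ fires. At the later quiet moments the released fuses have only $-$ fields, so their pools are weak. At quiet moments between the firings of $X_2^j$ and $X_3^j$ they have only $+$ fields.

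From such a moment until the next firing, no post and no cell outside the fuses changes sign. To see this, note that the two posts of a released fuse have the same sign, so their groups cannot merge. By Lemma 7, any other entering fuse arc, and any entering wire of an anchor or ordinary cell, changes only the signs of anchors and ordinary cells. Hence no other wire becomes pending.

The fields of the next fuse in the list are therefore constant, and Lemma 10 applies. Each of the at most $2\nu+3$ firings takes at most $2L+2\le3L$ time units. The tick thus ends before time $T$ has passed.

*Step 5: the new state.* At the turn of arc $p$, a group of a released fuse containing that arc would begin with field $-$ and end with field $+$. Corollary 6(b) forbids this, so the arc is untied. No regular tie is made in these fuses afterwards.

They therefore end the tick with only strays of kind 1, and are unfired. Level $j$ is now transparent, and downward induction shows that all lower pools are weak. Hence the lower levels are off.

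The same argument applies to a dormant fuse between the inner barriers of $-3jB$ and $3jB$. It removes all ties of kind 2 belonging to levels below $j$, and all regular ties made near arc 0. The surviving new regular ties lie within $B$ of $\pm3jB$.

It remains to locate the new strays of a dormant fuse. They are of kind 3 if the fuse is $X_6^i$ or $X_7^i$, where $i=j$ or $X_5^i$ was overdue. In every other dormant fuse the controls keep their signs throughout the tick, by Step 1 and Corollary 6(a). So do the fields outside $Z_j$.

Consider the part of such a fuse beyond one of its two outermost barriers. Its cells initially have the sign of their common field. We claim that they keep this sign. As long as they do, none of their input wires is pending and no fuse arc in this part enters. The leader of each group keeps its sign by Corollary 6(a).

By Lemma 3(a), and because only posts are inputs, each group is attached to the rest of its branch only at its leader, apart from leaves that are its own input wires. By Property 2, another cell of the group could change sign only if the entering arc were incident to a cell other than the leader, or to one of these leaves. We have just excluded this, which proves the claim.

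Thus all new ties in this fuse have positions at most $(3j+1)B$ in absolute value, and are of kind 2. Property 5 is restored, with $X_5^j$ overdue. □

**Corollary 13.** *Every execution on $G$ that follows a good schedule makes at least $2^\nu$ iterations.*

*Proof.* By Lemma 12 the levels count in binary through $2^\nu-1$ ticks, each with at least four iterations. All of them end by time $2h^3+1+2^\nu T$. □

## 6 Random and Cyclic Selection

### 6.1 Proof of Theorem 1

We have $M=O(\nu^8)$. The wires of the threshold cells dominate the circuit, so $N=O(\nu^{18})$ and $R=O(\nu^{63})$. Hence $n=O(NRh^2)=O(\nu^{85})$, and $n^{1/100}\le\nu$ for large $\nu$. The weights have $O(N\log N)=O(n)$ bits.

By Corollary 13, it remains to show that each rule follows a schedule that is good with probability $1-o(1)$. Put $\lambda=16\nu$.

*Balanced rules.* Give each arc an independent Poisson process of scans with rate $\Lambda=\nu\lambda$. Mark each scan with an independent uniform number in $[0,\nu]$.

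Let $p_a$ be the current probability that the rule selects the merger arc $a$. Let $a$ enter at a scan whose mark is at most $p_a/\min_b p_b$, the minimum being over merger arcs. This ratio lies in $[1,\nu]$, so the next entering arc has exactly the required distribution. The scans with mark at most 1 are binding, and have rate $\lambda$.

Each condition can be checked on a grid of intervals, with $2^\nu\nu^{O(1)}$ checks in all. The failure probabilities of single checks are as follows.

- **(S1)** The $R$ copies of a fast arc have no binding scan in an interval of length $\delta/2$ with probability $e^{-8\nu}$.
- **(S2)** An arc has at most $\nu$ binding scans in an interval of length $1/2$ with probability at most $e^{-8\nu}(8e)^\nu\le e^{-4\nu}$.
- **(S3)** An interval of length $2T$ has more than $4\Lambda NT$ slow scans with probability at most $e^{-\Lambda NT/2}$. The gaps between slow scans are independent, and each is at most $N\delta$ with probability at most $\Lambda N^2\delta$. So $\nu$ of the first $4\Lambda NT$ gaps are this short with probability at most $(4\Lambda^2N^3T\delta)^\nu=16^{-\nu}$.
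- **(S4)** Given $h$ arcs and an order, the expected number of ways they are scanned in that order in an interval of length 2 is $(2\Lambda)^h/h!\le2^{-h}$.

A union bound proves (a).

*Sweeps.* Give each arc, or each node, an independent uniform phase in $[0,1/\lambda)$, and scan it at that phase with period $1/\lambda$. All scans are binding. This is a sweep in a uniformly random order.

In a node sweep an arc is scanned with its tail. The only nodes with two outgoing arcs belong to stems of length 1. By the proof of Lemma 2, their two arcs are never merger arcs together. Within each of the checks below, the arcs involved have distinct tails, and hence independent phases.

Condition (S2) is automatic. For (S1), divide the period into intervals with lengths between $\delta/4$ and $\delta/2$. The copies of a fast arc miss a given interval with probability at most $(1-\lambda\delta/4)^R\le e^{-4\nu}$.

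For (S3), the probability that two slow arcs have phases within cyclic distance $N\delta$ is at most $N^3\lambda\delta=o(1)$. Otherwise every slow scan is isolated. For (S4), the expectation above becomes $(2\lambda)^h/h!\le2^{-h}$.

By periodicity there are only polynomially many checks. This proves (b). □

### 6.2 Comparing Fair Selection to the Lowest Label Rule

On the same graphs the lowest label rule needs at most $mn\le2n^2$ mergers [Hoc98]. Theorem 1 shows that a polynomial randomized rule must, at some iterations, prefer one merger arc to another by a factor of more than $n^{1/100}$. No knowledge of the instance can make up for a smaller bias.

Large weights are unavoidable in such examples, because of the $O(nM^+)$ bound. We have not tried to optimize the exponent $1/100$. Our graphs are not block models of mines, and it remains open whether the geometry of a fixed slope pattern makes random or cyclic selection polynomial.
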